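# Covariate shift beyond kernels: A sharp threshold for learning without knowing the target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a covariate shift with likelihood ratio at most $B$, kernel ridge regression performs as if it had $n/B$ target samples, although it uses neither the source nor the target distribution. We determine how far this phenomenon extends. We consider well-specified regression over a uniformly bounded class whose $L^2$ metric entropy under the target is $O(\varepsilon^{-p})$, with no complexity assumption under the source. The answer depends on the Rademacher type $\tau\in[1,2]$ of the class. Every convex class has type 1, and Hilbert balls have type 2.

If $p<\tau$ and the class is pointwise separable, one estimator attains the rate $(B/n)^{2/(2+p)}$ up to logarithms, without knowing the source, the target or $B$. If $p>\tau$, the risk can be of constant order when both distributions are unknown. If the source is known and $B\ge2$, the worst-case rate is $(B^{1+\kappa}/n)^{2/(2+p+2\kappa)}$ up to logarithms, where $\kappa=\min\{(p/\tau-1)_+,\,p/2\}$. Without convexity the same formula holds with $\kappa=p/2$. The classes in the lower bounds depend on $(n,B)$, and for $\tau>1$ they have type constant $O(\sqrt{\log n})$.

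## 1 Introduction

Predictors are often trained on one population and used on another. Under *covariate shift*, the regression function is common to both, but the covariates follow a source law $P$ in training and a target law $Q$ afterwards. Suppose that $Q\le BP$. A statistician who knows both laws can extract about $n/B$ target samples from $n$ source samples by rejection sampling. In practice, however, the target may not even be specified when the model is fitted.

Ma, Pathak and Wainwright [1] showed that for kernel classes this ignorance is harmless. If the kernel eigenvalues under $Q$ decay as $j^{-2\alpha}$ with $\alpha>1/2$, then unweighted ridge regression, tuned using $B$, has risk $(B/n)^{2\alpha/(2\alpha+1)}$ up to a logarithm. The complexity of the class enters only through the target, so the irrelevant part of the sample does no damage, even though it cannot be identified. The same authors showed that constrained least squares lacks this property, and they asked what happens for other function classes.

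Their proof rests on the ordering of covariance operators, which has no evident counterpart outside Hilbert spaces. This leaves two basic questions. Which property of a class makes the effective sample size $n/B$ attainable without knowing the target? When that property fails, what does ignorance of the target cost?

### 1.1 Contributions and overview

We answer both questions for bounded classes whose target entropy is $O(\varepsilon^{-p})$. The deciding property is the Rademacher type $\tau$. The table gives the worst-case squared risk over convex classes of type $\tau$, up to logarithms and truncated at one. Here $B\ge2$, type constants of order $\sqrt{\log n}$ are allowed, and $\kappa=\min\{p/\tau-1,\,p/2\}$.

| Known to the estimator | $p<\tau$ | $p>\tau$ |
|---|---|---|
| $P$ and $Q$ (classical) | $(B/n)^{2/(2+p)}$ | $(B/n)^{2/(2+p)}$ |
| $P$ only | $(B/n)^{2/(2+p)}$ | $(B^{1+\kappa}/n)^{2/(2+p+2\kappa)}$ |
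| neither | $(B/n)^{2/(2+p)}$ | $1$ |

Theorem 1 gives the upper bound in the left column, under a standard separability condition. For Hilbert balls, $p<\tau$ is exactly the condition $\alpha>1/2$ of [1]. At the other extreme, the theorem covers *every* such convex class with $p<1$. It needs no bracketing, uniform entropy or small-ball assumption.

Theorems 2 and 3 give the right column. For convex classes with $1<p\le2$ and a known source, the rate is $(B^p/n)^{2/(3p)}$. Thus an unknown shift with $B=2$ already changes the exponent of $n$. The same theorems give the exact exponents for non-convex classes, where this loss occurs for every $p>0$.

The upper bounds use two ideas. A doubling argument shows that $L^2(Q)$ approximation errors remain small at most sample points, even for a function chosen after seeing the sample. A posterior resampling argument then produces one small family of linear tests that serves all admissible targets.

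### 1.2 Related work

The kernel theory of [1] has been extended to other losses [2] and to misspecified models [3]. Wang [4] adapts to $B$ using unlabeled target data. Minimax results for a fixed source–target pair under ellipsoidal constraints appear in [5, 6], where the target covariance is available. Yamamoto and Wainwright [7] go beyond kernels with a method that uses target covariates. For Hölder classes, local methods give sharp transfer rates [8, 9], and in the setting of [8] knowledge of the marginals does not improve them. Our results locate the point at which such knowledge starts to matter when complexity is measured by target entropy.

Without shift, metric entropy governs learning under a known covariate law [10, 11]. Dudley et al. [12] showed that it does not suffice when the law is unknown; see also [13]. The non-convex case of Theorem 3(b) is a version of their phenomenon, and our contribution there is the threshold for convex classes. For Hilbert balls, the threshold $\alpha=1/2$ is familiar from noiseless sampling recovery [14, 15].

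Our estimator imposes finitely many linear constraints on the residuals, as do polyhedral estimates [16]. The new ingredient is the choice of constraints. The doubling argument is related to Maurey's empirical method [17], which also connects type with entropy. The resampling argument draws on sample compression [18], Haussler's packing proof [19] and conditioning arguments for correlation rounding [20].

**Notation.** We write $\|\cdot\|_Q$ and $\langle\cdot,\cdot\rangle_Q$ for the norm and inner product of $L^2(Q)$, and $N(\varepsilon;\mathcal F,Q)$ for the covering number in this norm. Positive constants $c,C$ may change between occurrences and depend only on the parameters $(p,A,\tau)$ defined below. We take $n\ge3$.

## 2 Background and problem formulation

### 2.1 Regression under bounded covariate shift

Let $\mathcal F$ be a class of measurable functions from $\mathcal X$ to $[-1,1]$. We observe i.i.d. pairs
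$$y_i=f^\star(x_i)+w_i,\qquad x_i\sim P,\qquad i=1,\dots,n,$$
where $f^\star\in\mathcal F$. Given $x_i$, the noise $w_i$ is centered and 1-sub-Gaussian. In the lower bounds it is standard Gaussian. The loss is $\|\hat f-f^\star\|_Q^2$.

### 2.2 Entropy under the target

Fix $p,A>0$. Our only complexity assumption is
$$\log N(\varepsilon;\mathcal F,Q)\le A\varepsilon^{-p}\qquad\text{for all }\varepsilon>0. \tag{1}$$
Let $\mathcal Q_B(P)$ be the set of probability measures $Q\le BP$ that satisfy (1). The unit ball of a kernel whose eigenvalues under $Q$ are $O(j^{-2\alpha})$ satisfies (1) with $p=1/\alpha$.

If $P$ and $Q$ are known, rejection sampling followed by least squares over an $\varepsilon$-net has risk $O(\varepsilon^2+B\varepsilon^{-p}/n)$. Optimizing $\varepsilon$ gives the benchmark $(B/n)^{2/(2+p)}$.

### 2.3 The type of a convex class

Put $\mathcal G=\mathcal F-\mathcal F$. If $\mathcal F$ is convex, then $\mathcal G$ is convex and symmetric, with gauge $\|g\|_{\mathcal G}=\inf\{\lambda>0:g\in\lambda\mathcal G\}$. We say that $\mathcal F$ has *type $\tau\in[1,2]$ with constant $T\ge1$* if it is convex and
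$$\mathbb E\Big\|\sum_{b=1}^R\xi_bg_b\Big\|_{\mathcal G}^2\le T^2R^{2/\tau}\qquad\text{for all }R\ge1\text{ and }g_1,\dots,g_R\in\mathcal G, \tag{2}$$
where the $\xi_b$ are independent random signs.

Every convex class has type 1 with $T=1$. Hilbert balls have type 2 with $T=1$. Linear images of the unit ball of $\ell_\tau$ have type $\tau$ with an absolute constant.

Define
$$\kappa=\min\Big\{\Big(\frac p\tau-1\Big)_+,\ \frac p2\Big\},\qquad \psi_n=\min\Big\{1,\ \Big(\frac{B^{1+\kappa}}n\Big)^{\frac2{2+p+2\kappa}}\Big\}. \tag{3}$$
We also treat the *unstructured case*, in which $\mathcal F$ need not be convex. There we set $\kappa=p/2$ and $T=1$.

A class is *pointwise separable* if each member is a pointwise limit of a sequence from a fixed countable subclass $\mathcal F_0$. This is the usual measurability condition of empirical process theory, and we suppress routine measurable selections.

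## 3 Entropy exponent below the type

Our first result shows that when $p<\tau$, nothing about the shift needs to be known.

**Theorem 1.** *Let $\mathcal F$ be pointwise separable and of type $\tau$ with constant $T$, and let $p<\tau$. There is an estimator, constructed from the sample, $\mathcal F$ and $(p,A,\tau,T)$ alone, such that*
$$\mathbb E\|\hat f-f^\star\|_Q^2\le C(T\log n)^c\Big(\frac Bn\Big)^{\frac2{2+p}}$$
*for every $B\ge1$, every source $P$, every $Q\in\mathcal Q_B(P)$ and every $f^\star\in\mathcal F$.*

The proof is in Section 5.4.

The estimator considers every subset of the sample on which $\mathcal F$ has small entropy, since any of them could be the hidden target sample. There may be exponentially many such subsets, so a union bound over them is useless. We show that a much smaller family of tests detects a large error on any one of them.

The following consequence concerns linear regression with infinitely many features.

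**Corollary 1 (Weighted $\ell_\tau$ balls).** *Let $\tau\in[1,2]$ have conjugate exponent $\tau'$, and let $\alpha>1/2$. Suppose that the features $e_j$ satisfy $\sup_x\|(j^{-\alpha}e_j(x))_{j\ge1}\|_{\tau'}\le1$, and put*
$$\mathcal F=\Big\{\sum_j\theta_je_j:\ \sum_j(j^\alpha|\theta_j|)^\tau\le1\Big\},\qquad s=\alpha+\frac1\tau-\frac12 .$$
*One estimator has risk at most $C(\log n)^c(B/n)^{2s/(2s+1)}$ for all $B$ and all pairs $Q\le BP$ such that $(\langle e_j,e_k\rangle_Q)_{j,k}\preceq I$.*

*Proof.* The class is bounded by one, pointwise separable and of type $\tau$. The diagonal operator $(j^{-\alpha}):\ell_\tau\to\ell_2$ has entropy numbers $O(k^{-s})$ [21]. Hence (1) holds with $p=1/s$, and $p<\tau$ is equivalent to $\alpha>1/2$. ∎

At $\tau=2$ this is the polynomial-decay rate of [1], with more logarithms but without knowledge of $B$. At $\tau=1$ it is a result for weighted $\ell_1$ constraints, with only a second-moment condition under the target.

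## 4 Entropy exponent above the type

For $p>\tau$, some knowledge of the covariates is necessary. We now give the estimator the source distribution, which corresponds to unlimited unlabeled source data. The next bound holds for every $p$.

**Theorem 2.** *Let $\mathcal F$ have type $\tau$ with constant $T$, or be unstructured. Given $P$ and $B\ge1$, there is an estimator $\hat f\in\mathcal F$ such that, for every $f^\star\in\mathcal F$,*
$$\sup_{Q\in\mathcal Q_B(P)}\|\hat f-f^\star\|_Q^2\le C(T\log n)^c\,\psi_n$$
*with probability at least $1-n^{-10}$.*

The proof is in Section 5.3. The next result shows that both the exponents in $\psi_n$ and the threshold in Theorem 1 are sharp.

**Theorem 3.** *Fix $(p,A,\tau)$. In each statement below, the class lives on a finite set and has type $\tau$, with $T=1$ if $\tau=1$ and $T\le C\sqrt{\log n}$ otherwise. In the unstructured case it is a finite class.*

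*(a) For all $n$ and $B\ge2$, there are a class $\mathcal F$ and a source $P$ such that every estimator, even one that knows $P$ and $B$, satisfies*
$$\sup_{Q\in\mathcal Q_B(P)}\ \sup_{f^\star\in\mathcal F}\ \mathbb E\|\hat f-f^\star\|_Q^2\ge c\,\frac{\psi_n}{\log n}.$$

*(b) Suppose that $\kappa>0$. For every $n$ there is a class $\mathcal F$ such that every estimator based on the sample and $\mathcal F$ has risk at least $c$, for some $f^\star\in\mathcal F$ and some $P=Q$ satisfying (1).*

The proof is in Appendix A. Neither part requires the estimator to take values in $\mathcal F$.

Taking $\tau=1$, the worst-case rate over all convex classes, with known source and $B\ge2$, is
$$\Big(\frac Bn\Big)^{\frac2{2+p}}\ \ (p\le1),\qquad\Big(\frac{B^p}n\Big)^{\frac2{3p}}\ \ (1\le p\le2),\qquad\Big(\frac{B^{1+p/2}}n\Big)^{\frac1{1+p}}\ \ (p\ge2),$$
up to logarithms and truncation at one. For unstructured classes, the last expression is the rate for all $p$.

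The hard instances have many possible targets whose informative parts are nearly disjoint. Under each target the class is almost one-dimensional, but the data cannot reveal which target is the relevant one. In these instances the class is much richer under the source than under the target, as condition (1) permits.

## 5 Proofs

We first establish the two main tools, and then prove Theorems 2 and 1. Condition (1) implies
$$\log N(\varepsilon;\mathcal G,Q)\le A'\varepsilon^{-p}\qquad\text{for all }\varepsilon>0, \tag{4}$$
with $A'=\max\{1,2^{1+p}A\}$. We will also use (4) with larger values of $A'$. The constants in Lemmas 2 and 3 do not depend on $A'\ge1$.

### 5.1 Approximation errors at the sample points

**Lemma 1.** *Let $Q_N$ be the empirical measure of $N$ independent draws from $Q$. Let $S$ be a random set, depending arbitrarily on them, that belongs to a fixed family of at most $e^H$ sets. Then*
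$$\mathbb E\,Q_N(S)\le2\,\mathbb E\,Q(S)+H/N,\qquad \mathbb E\,Q(S)\le2\,\mathbb E\,Q_N(S)+2H/N .$$

*Proof.* For fixed $S$, both $e^{NQ_N(S)-2NQ(S)}$ and $e^{NQ(S)/2-NQ_N(S)}$ have mean at most one. Sum over the family and apply Jensen's inequality. ∎

Assume (4). For real $k>0$, put $\varepsilon_k=(A'/k)^{1/p}$. Let $\pi_k$ map $\mathcal G$ into a set of at most $e^k$ functions, with $\|g-\pi_kg\|_Q\le\varepsilon_k$.

**Lemma 2 (Doubling).** *Let $x_1,\dots,x_j$ be i.i.d. from $Q$. Let $g$ be a countably valued random element of $\mathcal G$, which may depend on these points. Let $I$ be an independent uniform index in $\{1,\dots,j\}$. Fix $k\ge1$ and $\lambda>0$, and put $r=g-\pi_kg$.*

*(a) If $\mathcal F$ has type $\tau>p$, then*
$$\mathbb P(|r(x_I)|>\lambda)\le C\Big(\frac{T^2\varepsilon_k^2}{\lambda^2}+\frac kj\Big).$$

*(b) Let $\mathcal F$ have type $\tau$ or be unstructured. Suppose that an event $E$, a probability mass function $\rho$ and a number $\Lambda\ge3$ satisfy*
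$$\mathbb P(g=g_0,\ x_I\in S,\ E)\le\Lambda\,\rho(g_0)\,Q(S)\qquad\text{for all }g_0,S. \tag{5}$$
*Then*
$$\mathbb P(|r(x_I)|>\lambda)\le\mathbb P(E^c)+C\Big(\frac{T\Lambda^{\kappa/p}(\log\Lambda)^c\,\varepsilon_k}\lambda+\frac kj\Big).$$

*Proof.* Take independent copies of $(g,x_1,\dots,x_j,I,E)$, indexed by $b\ge1$, and independent signs $\xi_b$. In part (a), let $E$ be the sure event. Write $X$ for the point $x_I$ of the first copy.

**Step 1: A telescoping identity.** Put $k_l=k2^l/(l+1)^2$. For a dyadic block $D$ of $2^l$ indices, define
$$g_D=2^{-l/\tau}\sum_{b\in D}\xi_bg^b .$$
For $l\ge1$, let $N_D=\lfloor\|g_D\|_{\mathcal G}\rfloor+1\le2^l+1$ and $\tilde g_D=N_D\,\pi_{k_l}(g_D/N_D)$. For a singleton, let $\tilde g_{\{b\}}=\xi_b\pi_kg^b$. Put $r_D=g_D-\tilde g_D$.

The approximant $\tilde g_D$ takes at most $(2^l+1)e^{k_l}\le e^{Ck_l}$ values. By (2),
$$\mathbb E\|r_D\|_Q^2\le4T^2\varepsilon_{k_l}^2. \tag{6}$$

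Let $D_l=\{1,\dots,2^l\}$ and $D_l'=D_{l+1}\setminus D_l$. Since $2^{1/\tau}g_{D_{l+1}}=g_{D_l}+g_{D_l'}$, we have
$$\Delta_l:=2^{1/\tau}\tilde g_{D_{l+1}}-\tilde g_{D_l}-\tilde g_{D_l'}=r_{D_l}+r_{D_l'}-2^{1/\tau}r_{D_{l+1}}.$$
Note that $k_{l+1}/k_l\in[1/2,2]$. The first expression shows that $\Delta_l$ takes at most $e^{Ck_l}$ values. The second shows that $\mathbb E\|\Delta_l\|_Q^2\le CT^2\varepsilon_{k_l}^2$. Telescoping gives, for each $L\ge0$,
$$r_{D_0}=2^{L/\tau}r_{D_L}+\sum_{l<L}2^{l/\tau}(\Delta_l-r_{D_l'}). \tag{7}$$

**Step 2: The intermediate terms.** Fix $u\ge1$, and put $\lambda_l=u(l+1)T\varepsilon_{k_l}$. The function $r_{D_l'}$ is independent of $X\sim Q$, so (6) gives
$$\mathbb P(|r_{D_l'}(X)|>\lambda_l)\le\frac4{u^2(l+1)^2}.$$

The function $\Delta_l$ is unchanged by permuting the copies within $D_l$ or $D_l'$, and by exchanging these two blocks. These operations act transitively on the copies. Hence $\mathbb P(|\Delta_l(X)|>\lambda_l)$ equals the expected fraction of all $2^{l+1}j$ sample points at which $|\Delta_l|>\lambda_l$. By Lemma 1, it is at most
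$$\frac{2\,\mathbb E\|\Delta_l\|_Q^2}{\lambda_l^2}+\frac{Ck_l}{2^{l+1}j}\le\frac C{(l+1)^2}\Big(\frac1{u^2}+\frac kj\Big).$$

Define $\Gamma_L=\sum_{l\le L}2^{l(1/\tau-1/p)}(l+1)^{1+2/p}$. Summing the failure probabilities and using (7), we find that
$$|r_{D_0}(X)|\le2^{L/\tau}|r_{D_L}(X)|+2uT\varepsilon_k\Gamma_L \tag{8}$$
outside an event of probability $C(u^{-2}+k/j)$, uniformly in $L$.

**Step 3: The last term.** For $v>0$, let $S=\{|r_{D_L}|>vT\varepsilon_{k_L}\}$. By (6), $\mathbb E\,Q(S)\le4/v^2$. If $X\notin S$, the first term in (8) is at most $vT\varepsilon_k\Gamma_L$.

Let $d_g$ be the $Q$-density of $\mathbb P(x_I\in\cdot\,,E\mid g)$. It exists because $g$ is countably valued. The set $S$ is a symmetric function of the pairs $(\xi_b,g^b)$, $b\in D_L$. Therefore
$$\mathbb P(X\in S,\ E)=\mathbb E\int_S\bar d\,dQ,\qquad\text{where }\bar d=2^{-L}\sum_{b\in D_L}d_{g^b}. \tag{9}$$

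For part (a), we have $\mathbb E\,d_g(x)=1$ for $Q$-almost every $x$. The law of large numbers and dominated convergence give $\mathbb E\int|\bar d-1|\,dQ\to0$ as $L\to\infty$. With $v=u$, the probability (9) is thus at most $4/u^2+o(1)$. Since $p<\tau$, we have $\sup_L\Gamma_L<\infty$. Letting $L\to\infty$ proves (a). Values of $\lambda$ that correspond to $u<1$ are covered by enlarging $C$.

For part (b), condition (5) says that $\mathbb P(g=g_0)\,d_{g_0}\le\Lambda\rho(g_0)$. Since $\int d_{g_0}\,dQ\le1$, it follows that $\mathbb E\|d_g\|_Q^2\le\Lambda$. Also $\mathbb E\,d_g\le1$, so $\mathbb E\|\bar d\|_Q^2\le1+\Lambda2^{-L}$. By Cauchy–Schwarz, (9) is at most
$$\frac2v\sqrt{1+\Lambda2^{-L}} .$$

Two choices make this $O(1/u)$. The first is $L=\lceil\log_2\Lambda\rceil$ and $v=u$, for which $\Gamma_L\le C\Lambda^{(1/\tau-1/p)_+}(\log\Lambda)^c$. The second is $L=0$ and $v=u\sqrt\Lambda$, which uses neither type nor convexity. Since $\kappa/p=\min\{(1/\tau-1/p)_+,1/2\}$, the better choice proves (b). ∎

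### 5.2 One family of tests for all targets

**Lemma 3.** *Let $\mathcal F$ have type $\tau$ or be unstructured. Let $\mathcal Q$ be any family of probability measures $Q\le BP$ that satisfy (4). Fix $t\in(0,1/2]$ and put $\Lambda=4B/t^2$. There is a finite set $\Phi$ of functions with $\|\phi\|_P\le1$ and $\|\phi\|_\infty\le2\sqrt B/t$, of cardinality at most $e^H$, where*
$$H=CA'T^p\Lambda^\kappa t^{-p}(\log\Lambda)^c, \tag{10}$$
*such that every $h\in\mathcal G$ satisfies*
$$\max_{\phi\in\Phi}|\langle\phi,h\rangle_P|\le\frac t{4\sqrt B}\quad\Longrightarrow\quad\sup_{Q\in\mathcal Q}\|h\|_Q^2\le Ct^2\log(1/t). \tag{11}$$

*Proof.* Consider the levels $s=2^it$ with $t<s<2$. A *witness* at level $s$ is a pair $(h,\nu)$, where $h\in\mathcal G$ and $\nu$ is a probability measure, such that

- $|h|>s$ holds $\nu$-almost surely, and
- $\nu\le(s/t)^2Q$ for some $Q\in\mathcal Q$.

In particular $\nu\le\Lambda P$. We say that $(h,\nu)$ *catches* a function $h'$ if
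$$\nu\{\operatorname{sign}(h)\,h'<s/2\}\le1/400 .$$
Two witnesses are *linked* if each catches the function of the other. Every witness is linked to itself.

**Step 1: There are few pairwise unlinked witnesses.** Let $(h_u,\nu_u)$, $u=1,\dots,M$, be pairwise unlinked witnesses at level $s$. Draw $U$ uniformly. Given $U$, draw $x_1,\dots,x_j$ i.i.d. from $\nu_U$, and record
$$z_i=(x_i,\operatorname{sign}h_U(x_i)),\qquad Z=(z_1,\dots,z_j).$$
Finally, draw $V$ from the posterior of $U$ given $Z$, conditionally independently of $U$.

The pair $(U,V)$ is exchangeable, and $(V,Z)$ has the same law as $(U,Z)$. Therefore, almost surely,
$$\operatorname{sign}(h_U(x_i))\,h_V(x_i)>s\qquad\text{for all }i. \tag{12}$$

Given $U=u$, each $z_i$ has a density $\ell_u\le2\Lambda$ with respect to $P\otimes\mathrm{Unif}\{\pm1\}$. Bounding the likelihood of $Z$ by $(2\Lambda)^j$, and summing the posterior probabilities to one, gives
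$$\mathbb P(U=V)\le(2\Lambda)^j/M. \tag{13}$$

We next verify (5). Let $I$ be an independent uniform index, and let $Z_{-I}$ omit $z_I$. The predictive density of $z_I$ is
$$\bar\ell(z)=\sum_v\mathbb P(U=v\mid Z_{-I})\,\ell_v(z).$$
Put $\eta=10^{-5}$ and $E=\{\bar\ell(z_I)\ge\eta\}$. Then $\mathbb P(E^c)\le\eta$. On $E$, Bayes' rule gives
$$\mathbb P(V=v\mid Z)\le\frac{2\Lambda}\eta\,\mathbb P(U=v\mid Z_{-I}).$$
Given $U=u$, the point $x_I\sim\nu_u$ is independent of $(I,Z_{-I})$. Hence
$$\mathbb P(V=v,\ x_I\in S,\ E\mid U=u)\le\frac{2\Lambda}\eta\,\rho_u(v)\,\nu_u(S),$$
where $\rho_u(v)=\mathbb E[\mathbb P(U=v\mid Z_{-I})\mid U=u]$ is a probability mass function.

Apply Lemma 2(b) conditionally on $U=u$, with $g=h_V$ and with $\nu_u$ in place of $Q$. Under $\nu_u$ we may take $\varepsilon_k=(s/t)(A'/k)^{1/p}$. Choose
$$k=CA'T^p\Lambda^\kappa t^{-p}(\log\Lambda)^c,\qquad j=\lceil Ck\rceil,$$
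with sufficiently large constants. After averaging over $U$, the residual $r=h_V-\pi_kh_V$ satisfies
$$\mathbb P(|r(x_I)|>s/4)\le3\eta,\qquad\nu_U\{|r|>s/4\}\le\eta,$$
and we also have $k/j\le\eta$.

Given $U$, the set $S=\{\operatorname{sign}(h_U)\,\pi_kh_V<3s/4\}$ has at most $e^k$ possible values. By (12), $x_i\in S$ implies $|r(x_i)|>s/4$. Lemma 1 therefore gives $\mathbb E\,\nu_U(S)\le8\eta$. Outside $S\cup\{|r|>s/4\}$ we have $\operatorname{sign}(h_U)h_V\ge s/2$. Consequently,
$$\mathbb E\,\nu_U\{\operatorname{sign}(h_U)\,h_V<s/2\}\le9\eta .$$

By Markov's inequality, witness $U$ catches $h_V$ with probability at least $3/4$. By exchangeability, $U$ and $V$ are linked with probability at least $1/2$. They can be linked only if $U=V$, so (13) yields $M\le2(2\Lambda)^j$.

**Step 2: The tests.** At each level, choose a maximal family of pairwise unlinked witnesses. Every witness at that level is linked to a member of this family. For each member $(h',\nu')$, include in $\Phi$ the function
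$$\phi=\frac t{s\sqrt B}\,\operatorname{sign}(h')\,\frac{d\nu'}{dP}.$$
Since $d\nu'/dP\le Bs^2/t^2$, both norm bounds hold. There are at most $\log_2(2/t)$ levels, so Step 1 gives (10).

**Step 3: Descending through the levels.** Let $h$ satisfy the hypothesis of (11). We claim that
$$Q\{|h|>s\}\le t^2/s^2\qquad\text{for all }Q\in\mathcal Q\text{ and all }s=2^it,\ i\ge0. \tag{14}$$
This is trivial for $s=t$ and for $s\ge2$. Suppose that $s$ is the largest level at which it fails, say for $Q$. Then $(h,Q(\cdot\mid|h|>s))$ is a witness, so some chosen witness $(h',\nu')$ catches $h$.

We have $\nu'\le(s/t)^2Q'$ for some $Q'\in\mathcal Q$, and (14) holds for $Q'$ at all higher levels. Thus $\nu'\{|h|>\lambda\}\le4s^2/\lambda^2$ for all $\lambda>0$. On a set of $\nu'$-measure at most $1/400$, the integral of $|h|$ is therefore at most
$$\int_0^\infty\min\Big\{\frac1{400},\frac{4s^2}{\lambda^2}\Big\}\,d\lambda=\frac s5 .$$
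It follows that
$$\int\operatorname{sign}(h')\,h\,d\nu'\ge\frac{399}{400}\cdot\frac s2-\frac s5>\frac s4 .$$
The corresponding test has $\langle\phi,h\rangle_P>t/(4\sqrt B)$, a contradiction. This proves (14). Finally,
$$\|h\|_Q^2\le\int_0^22\lambda\min\{1,4t^2/\lambda^2\}\,d\lambda\le Ct^2\log(1/t).\qquad∎$$

### 5.3 Proof of Theorem 2

Put $t^2=C(T\log n)^c\psi_n$. The loss is at most 4, so we may assume that $t\le1/2$. Then $B\le n$ and $\log\Lambda\le C\log n$. Apply Lemma 3 to $\mathcal Q_B(P)$. By (3) and (10), large enough constants in the definition of $t$ ensure that
$$nt^2/B\ge C(H+\log n). \tag{15}$$

Let $\hat f$ be any $f\in\mathcal F$ such that
$$\Big|\frac1n\sum_{i=1}^n\phi(x_i)y_i-\langle\phi,f\rangle_P\Big|\le\frac t{8\sqrt B}\qquad\text{for all }\phi\in\Phi. \tag{16}$$
If there is none, return a fixed member of $\mathcal F$.

For integers $a\ge2$, we have $\mathbb E|\phi(x_i)y_i|^a\le C^aa!\,(2\sqrt B/t)^{a-2}$. By Bernstein's inequality, $f^\star$ violates a given constraint with probability at most $2e^{-cnt^2/B}$. By (15), it satisfies all of them with probability at least $1-n^{-10}$. On that event, (11) applies to $h=\hat f-f^\star$ and gives the result. ∎

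### 5.4 Proof of Theorem 1

We will apply Lemma 3 to the empirical source distribution. This requires an entropy bound on the hidden target sample.

**Lemma 4.** *Under the assumptions of Theorem 1, let $Q$ satisfy (1). Let $Q_m$ be the empirical measure of $m\le n$ independent draws from $Q$. With probability at least $0.99$,*
$$\log N(\varepsilon;\mathcal G,Q_m)\le A_n\varepsilon^{-p}\quad\text{for all }\varepsilon>0,\qquad\text{where }A_n=C(T\log n)^c. \tag{17}$$

*Proof.* Let $\mathcal G_0=\mathcal F_0-\mathcal F_0$. For each $k\le m$ that is a power of two, put $b_k^2=T^2\varepsilon_k^2m/k$ and
$$Y_k=\sup_{g\in\mathcal G_0}\int\min\{(g-\pi_kg)^2,b_k^2\}\,dQ_m .$$
Apply Lemma 2(a) to the first element of $\mathcal G_0$ that attains at least half of this supremum. This gives
$$\mathbb E\,Y_k\le2\int_0^{b_k}2\lambda\min\Big\{1,\ C\Big(\frac{T^2\varepsilon_k^2}{\lambda^2}+\frac km\Big)\Big\}\,d\lambda\le CT^2\varepsilon_k^2\log n .$$
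By Markov's inequality and a union bound, with probability $0.99$ we have $Y_k\le CT^2\varepsilon_k^2\log^2n$ for all these $k$.

On this event, each $g\in\mathcal G_0$ has at most $mY_k/b_k^2\le Ck\log^2n$ sample points at which $|g-\pi_kg|>b_k$. Encode $g$ by $\pi_kg$, the indices of those points, and the values of $g$ there to accuracy $\varepsilon_k$. The squared empirical error is at most $Y_k+\varepsilon_k^2$. Since $\mathcal G_0$ is dense in $\mathcal G$ on the sample,
$$\log N(CT\varepsilon_k\log n;\ \mathcal G,Q_m)\le Ck\log^3n .$$

One ball suffices for $\varepsilon\ge2$. The last display therefore proves (17) for $\varepsilon\ge CTm^{-1/p}\log n$. For smaller $\varepsilon$, (17) follows from the bound $m\log(1+2/\varepsilon)$ on the entropy of $[-2,2]^m$. ∎

**The basic estimator.** Let $P_n$ be the empirical source distribution. For each $m\le n$, let $\mathcal Q^{(m)}$ consist of the empirical measures of those $m$-element subsamples that satisfy (17). Each of them is at most $(n/m)P_n$. Put
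$$t_m^2=C(T\log n)^c\,m^{-2/(2+p)}.$$
Whenever $t_m\le1/2$, apply Lemma 3 to $\mathcal Q^{(m)}$ with $(P,B,A',t)=(P_n,n/m,A_n,t_m)$, and call the resulting family $\Phi_m$. Since $\kappa=0$, the constants in $t_m$ can be chosen so that $mt_m^2\ge C(H+\log n)$ and $mt_m^2\ge A_nt_m^{-p}$.

Let $\hat f$ be any $f\in\mathcal F$ such that
$$\Big|\frac1n\sum_{i=1}^n\phi(x_i)\big(y_i-f(x_i)\big)\Big|\le\frac{t_m}8\sqrt{\frac mn}\qquad\text{for all such }m\text{ and all }\phi\in\Phi_m,$$
or a fixed member of $\mathcal F$ if there is none. This construction does not use $P$, $Q$ or $B$.

Given the covariates, $f^\star$ violates a given constraint with probability at most $2e^{-mt_m^2/128}$. Hence, with probability $0.99$, the error $h=\hat f-f^\star$ satisfies
$$\|h\|_{Q'}^2\le Ct_m^2\log n\qquad\text{for all }m\text{ and all }Q'\in\mathcal Q^{(m)}. \tag{18}$$
For $t_m>1/2$ this bound is trivial.

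**The hidden target sample.** We may assume that $n/B$ exceeds a large constant. Write $P=B^{-1}Q+(1-B^{-1})P'$, and put $m=\lfloor n/(2B)\rfloor$. With probability $0.99$, at least $m$ covariates come from the component $Q$. Let $Q_m$ be the empirical measure of the first $m$ of them, completed by fresh draws if necessary. These points are i.i.d. from $Q$. By Lemma 4 and (18), with probability at least $0.97$,
$$\|h\|_{Q_m}^2\le Ct_m^2\log n. \tag{19}$$

**Passing to the population.** Let $Q_m'$ be the empirical measure of $m$ further independent draws from $Q$. Apply Lemma 4 to the pooled sample. With probability $0.99$, $\mathcal G$ contains a $2t_m$-net for the pooled norm with at most $e^{mt_m^2}$ elements.

Pair the two samples and condition on the unordered pairs. Each net element $g$ is bounded by 2. Hoeffding's inequality for the random swaps gives
$$\|g\|_{Q_m'}^2\le3\|g\|_{Q_m}^2+8u/m$$
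with probability at least $1-e^{-u}$. Take $u=mt_m^2+5$ and a union bound over the net. With overall probability at least $0.98$,
$$\|g\|_{Q_m'}^2\le C\big(\|g\|_{Q_m}^2+t_m^2\big)\qquad\text{for all }g\in\mathcal G .$$

The error $h$ is independent of $Q_m'$. By Chebyshev's inequality, $\|h\|_Q^2\le2\|h\|_{Q_m'}^2+C/m$ with probability $0.99$. Together with (19), this shows that $\|h\|_Q^2\le Ct_m^2\log n$ with probability at least $0.9$.

**Amplification.** Run the basic estimator on $K=\lceil C\log n\rceil$ disjoint batches of size $\lfloor n/K\rfloor$, and take the pointwise median of the outputs $\hat f_b$. If the batches have fewer than $CB$ points, the theorem is trivial. Otherwise, with probability at least $1-n^{-10}$, at least $3K/4$ batches are *good*, meaning that they satisfy the preceding bound.

At each point, at least half of the outputs have an error as large as that of the median. At least $K/4$ of these are good. Thus, pointwise,
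$$|\operatorname{med}_b\hat f_b-f^\star|^2\le\frac4K\sum_{b\text{ good}}|\hat f_b-f^\star|^2 .$$
Integrating against $Q$, and bounding the loss by 4 on the remaining event, proves the theorem. ∎

## 6 Discussion

For classes with polynomial target entropy, we have identified when a bounded covariate shift costs only a factor $B$ in sample size without knowledge of the target. The threshold is the Rademacher type of the class. Kernel classes with $\alpha>1/2$ always lie on its favorable side. Beyond the threshold, knowledge of the target is worth a polynomial factor in the worst case, and we have computed that factor when the source is known.

Several questions remain. We do not settle the boundary $p=\tau$ when the source is unknown. For $\tau>1$, our hard classes have type constant $O(\sqrt{\log n})$, and the rates above the threshold may be better when this constant is bounded. We have not optimized the logarithms. Finally, our estimators are not computationally efficient, and it would be valuable to know for which classes the tests can be constructed in polynomial time.

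## Appendix A. Proof of Theorem 3

We may assume that $B\le n$, since increasing $B$ beyond $n$ enlarges $\mathcal Q_B(P)$ and leaves $\psi_n=1$. Throughout, $\beta\in(0,1/2]$ is a sufficiently small constant.

### A.1 The case $\kappa=0$

Let $d=\lceil(n/B)^{p/(2+p)}\rceil$ and $t=\beta d^{-1/p}$. Let $Q$ be uniform on $\{1,\dots,d\}$, and let $P$ equal $Q/B$ plus an atom at $0$. Take all functions that vanish at $0$ and are bounded by $t$. This cube has the required type constant, by the maximal inequality for Rademacher sums. Its entropy is at most $Cd(t/\varepsilon)^p\le A\varepsilon^{-p}$.

Adjacent vertices of the cube give data laws with Kullback–Leibler divergence $2nt^2/(Bd)\le2\beta^2$. Assouad's lemma yields a risk of at least $ct^2\ge c(B/n)^{2/(2+p)}$. This argument applies for every $p$, even when $Q$ is known.

From now on, assume that $\kappa>0$.

### A.2 Nearly disjoint targets

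Fix integers $q\ge2$ and $k\ge2\log(8q)$. Put $m=C_0kq$ for a large integer constant $C_0$, and let $\mathcal X_1=\{1,\dots,m\}\times\{1,\dots,q\}$.

There are $M=\lceil e^k\rceil$ functions $f_u:\mathcal X_1\to\{-1,0,1\}$, each with exactly one nonzero entry in each of the $m$ rows, whose supports $S_u$ satisfy
$$|S_u\cap S_v|\le\frac{2m}q,\qquad\Big|\sum_xf_u(x)f_v(x)\Big|\le\frac m{8q}\qquad(u\ne v). \tag{20}$$
To see this, choose all positions and signs independently and uniformly. By Bernstein's inequality, a given pair violates (20) with probability at most $3e^{-cm/q}$. A union bound succeeds when $C_0$ is large.

Add a point $0$ at which all functions vanish. For $\delta\in(0,1]$, let $Q_u$ spread mass $\delta$ uniformly over $S_u$ and put its remaining mass at $0$.

**Lemma 5.** *Let $U$ be uniform on $\{1,\dots,M\}$. If the mutual information between $U$ and the data is at most $k/8$, then every estimator satisfies $\mathbb E\|\hat f-\beta f_U\|_{Q_U}^2\ge\delta\beta^2/8$.*

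*Proof.* List the indices $u$ for which $\|\hat f-\beta f_u\|_{Q_u}^2\le\delta\beta^2/4$, and let $J$ be their number. For each of them, $\operatorname{sign}\hat f$ disagrees with $f_u$ on at most $m/4$ points of $S_u$. Thus $\sum_x\operatorname{sign}(\hat f(x))f_u(x)\ge m/2$. Summing over the list, and using Cauchy–Schwarz and (20), gives
$$\Big(\frac{Jm}2\Big)^2\le mq\Big(Jm+\frac{J^2m}{8q}\Big).$$
Hence $J\le8q$. By Fano's inequality for lists, $U$ is listed with probability at most
$$\frac{k/8+\log2}{\log(M/(8q))}\le\frac12 .\qquad∎$$

### A.3 A class of type $\tau$ containing these functions

For a probability vector $\theta$ on $\{1,\dots,M\}$, put
$$\omega_\theta(x)=\frac2q+\sum_v\theta_v|f_v(x)|\le2 .$$
Let $\mathcal K$ consist of the functions $g$ for which there are $\theta$ and numbers $a_u$ such that, for all $u$ and all $x\in\mathcal X_1$,
$$|a_u|\le1,\qquad|g(x)|^\tau\le\omega_\theta(x),\qquad|g(x)-a_uf_u(x)|^\tau\le\omega_\theta(x)-\theta_u|f_u(x)|. \tag{21}$$
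These constraints are jointly convex in $(g,\theta,a)$, so $\mathcal K$ is convex. It is also symmetric and bounded by 2. It contains each $f_u$: take both $\theta$ and $a$ to be the $u$-th unit vector. Set $\mathcal F=\beta\mathcal K$.

**Type.** There is nothing to prove for $\tau=1$. In general, let $g_1,\dots,g_R\in\mathcal K$ satisfy (21) with parameters $(\theta^b,a^b)$. Put
$$g=R^{-1/\tau}\sum_b\xi_bg_b,\qquad\theta=R^{-1}\sum_b\theta^b .$$
Call $u$ *heavy* if $\theta_u\ge1/q$. There are at most $q$ heavy indices, and for these we set $a_u=R^{-1/\tau}\sum_b\xi_ba_u^b$.

Consider the quantities $g(x)$, and the quantities $a_u$ and $g(x)-a_uf_u(x)$ for heavy $u$. Each is a Rademacher sum. The $\ell_2$ norm of its coefficients is at most their $\ell_\tau$ norm, which is at most the $\tau$-th root of the corresponding right-hand side in (21). Let $W$ be the largest ratio of the absolute value of such a sum to this root. There are at most $(q+1)(mq+1)$ sums, so $\mathbb EW^2\le C\log m$.

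For the other indices, take $a_u=0$ and use $\omega_\theta\le2(\omega_\theta-\theta_u|f_u|)$. It follows that $g\in2W\mathcal K$. Hence (2) holds with $T\le C\sqrt{\log m}$.

**Entropy.** By (20) and (21), the restriction of any $g\in\mathcal K$ to $S_u$ equals $a_uf_u+v$, where
$$v\in[-2,2]^m,\qquad\sum_i|v_i|^\tau\le4m/q .$$
The segment $\{af_u:|a|\le1\}$ has entropy at most $C\varepsilon^{-p}$.

To cover the vectors $v$, round their entries toward zero to multiples of $\gamma\in(0,3]$. At most
$$d(\gamma)=m\min\{1,4\gamma^{-\tau}/q\}$$
entries remain nonzero, and the squared Euclidean error is at most $\gamma^2d(\gamma)$. This gives a cover in $L^2(Q_u)$ of radius $\varepsilon(\gamma)=\gamma\sqrt{\delta d(\gamma)/m}$ and log-cardinality at most $d(\gamma)\log(1+4m/\gamma)$. The radius is continuous in $\gamma$ and tends to zero with $\gamma$. At $\gamma=3$ the cover is a single ball.

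It therefore suffices to bound $\varepsilon(\gamma)^pd(\gamma)\log(1+4m/\gamma)$. Let $\gamma_0=(4/q)^{1/\tau}$. On $(0,\gamma_0]$, this expression is at most a constant times its value at $\gamma_0$. On $[\gamma_0,3]$, the logarithm is $O(\log m)$ and the other factor is a monomial in $\gamma$. Evaluating that monomial at the two endpoints gives the bound
$$C\delta^{p/2}m\,\max\{q^{-p/\tau},q^{-1-p/2}\}\log m\le C\delta^{p/2}kq^{-\kappa}\log m .$$
Consequently, for small enough $\beta$, every $Q_u$ satisfies (1) provided that
$$\delta^{p/2}\,k\,q^{-\kappa}\log m\le C. \tag{22}$$

**The unstructured case.** Take $\mathcal F=\{\beta f_u\}$. Under $Q_u$, each $f_v$ with $v\ne u$ has norm at most $\sqrt{2\delta/q}$. Thus $\mathcal F$ is covered by one ball if $\varepsilon\ge\beta$, by two if $\varepsilon\ge\beta\sqrt{2\delta/q}$, and by $M$ in any case. Condition (22) with $\kappa=p/2$ again implies (1).

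### A.4 Choice of parameters

**Part (a).** Let $P$ put mass $1/2$ at $0$ and spread the rest uniformly over $\mathcal X_1$. Choose
$$\delta=\frac{\psi_n}{4\log n},\qquad q=\Big\lfloor\frac B{2\delta}\Big\rfloor,\qquad k=\Big\lceil\frac{2n}q+2\log(8q)\Big\rceil .$$
The likelihood ratio $dQ_u/dP$ is at most $\max\{2,2\delta q\}\le B$.

Either $B\ge n^{1/(2+2\kappa)}$ or $\psi_n\le n^{-c}$. In both cases $cn^c\le q\le n^C$, so $\log m\le C\log n$. By (3), the left side of (22) is at most
$$C\,\frac{n\,\delta^{1+\kappa+p/2}}{B^{1+\kappa}}\log n+Cq^{-\kappa}\log^2n\le C .$$
Thus every $Q_u$ belongs to $\mathcal Q_B(P)$.

Let $f^\star=\beta f_U$. Comparing with the data law under the zero function shows that the mutual information is at most $n\beta^2/(4q)\le k/8$. Lemma 5 gives a risk of at least $c\psi_n/\log n$.

**Part (b).** Let $P=Q=Q_U$ and $f^\star=\beta f_U$, with
$$\delta=1,\qquad q=\lceil n^{2/\kappa}\rceil+1,\qquad k=\lceil8n\log(8q)\rceil .$$
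Then $\log m\le C\log n$, and (22) holds. Compare each observation with a uniform point of $\mathcal X_1$ and an independent standard Gaussian response. This bounds the mutual information by $n(\log q+1/2)\le k/8$. Lemma 5 gives a risk of at least $\beta^2/8$. ∎
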